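\documentclass[11pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vlam}{\bm{\lambda}}
\newcommand{\Lb}{\bar{\Lambda}}
\newcommand{\pb}{\bar{p}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Short Proofs of the Oracle Bounds for Adaptive Search and Tracking of Sparse Dynamic Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the gain that adaptive sensing can achieve over uniform sensing when a few moving targets occupy a large scene. Newstadt, Wei and Hero bounded this gain for an omniscient policy, which knows the current target locations, and for a semi-omniscient policy, which learns them one stage late. We give a short proof of all five of their bounds. The main step is a comparison: no policy that learns the locations late can beat the omniscient policy run on a budget multiplied by the largest transition probability. The comparison uses only Jensen's inequality and never computes an allocation. It replaces a water-filling analysis, a division into precision regimes and the solution of a cubic equation. The proof also removes an equal-precision approximation and two side conditions, and extends the semi-omniscient bounds to every causal policy.
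\end{abstract}

\section{Introduction}

A sensor that sweeps a large, sparsely occupied scene spends most of its effort on empty cells. Adaptive sensing recovers part of this loss by steering effort toward cells that earlier measurements have made promising. To judge how much can be recovered, it is customary to analyze an oracle that is told where the targets are.

Bashan et al.\ \cite{BRH} set up a Bayesian effort allocation problem for static targets. Wei and Hero extended it to many stages \cite{WH1} and compared the two-stage policy with an oracle \cite{WH2}. Oracle bounds for several target classes appear in \cite{multi}. Newstadt, Wei and Hero \cite{NWH} allowed the targets to move and their amplitudes to drift. Their main theoretical result is a group of five bounds \cite[Props.~1--5]{NWH} for the omniscient and semi-omniscient policies. We know of no other proof of these bounds.

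The difficulty lies with the semi-omniscient policy, whose posterior precisions are random and unequal. The proof in \cite{NWH} follows the water-filling allocation of this policy from stage to stage. To find which cells receive effort, it approximates the precisions as equal \cite[Assumption~5]{NWH} and distinguishes two regimes. For drifting amplitudes it arrives at a cubic equation, whose root is located through the discriminant, written trigonometrically and expanded. These steps occupy four lemmas.

In this paper we show that the allocation need not be known at all. We average the precision over the targets and over their moves \emph{before} using the concavity of the Kalman update. The policy then enters only through the mean effort that lands on a target. This mean is linear in the allocation, so the budget bounds it at once. The resulting comparison reduces two of the semi-omniscient bounds to the omniscient case. The third follows from the Cauchy--Schwarz inequality.

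The tools are standard. Le Ny et al.\ \cite{LFD} apply Jensen's inequality to the information form of the Kalman filter to bound the cost of sensor schedules. Calle and Bopardikar \cite[Lemma~2]{CB} do so for independently sampled sensors, and Choe and Han \cite[Thm.~2]{CH} for Poisson measurements under an open-loop schedule. Our comparison is a version of this argument for feedback allocation among several targets. Its conclusion resembles the information reduction factor studied by Niu et al.\ \cite{NWB}. Concavity of the update is also used in \cite{NWH}, after the allocation has been determined. From that paper we keep the steady-state quadratic, the ceiling on the precision under drift, and the Taylor bound for averaging over the number of targets. Everything we use is proved below.

Section~\ref{sec:model} describes the model and Section~\ref{sec:policies} the policies. Section~\ref{sec:bounds} gives the comparison and the five bounds, numbered as in \cite{NWH}. Section~\ref{sec:disc} concludes, and the appendices contain the remaining calculations.

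\section{Problem formulation}
\label{sec:model}

We use the model under which the bounds of \cite{NWH} are stated. Each of $Q$ cells initially holds a target with probability $p_0\in(0,1)$, independently, and targets neither appear nor disappear. Their number $N$ is therefore $\mathrm{Binomial}(Q,p_0)$. We write
\[
x=\frac NQ,\qquad \pb=p_0+\frac{1-p_0}{Q},\qquad\text{so that}\quad \E[x^2]=p_0\pb .
\]
Amplitudes are Gaussian with initial variance $\sigma_0^2$ and have independent Gaussian increments of variance $\Delta^2$. Spending effort $\lambda$ on a target of amplitude $\theta$ yields $\sqrt{\lambda}\,\theta$ plus Gaussian noise of variance $\sigma^2$. The budget at stage $t$ is $\Lambda(t)>0$, and $\Lb(t)=\sum_{\tau\le t}\Lambda(\tau)$.

At each stage a target stays in its cell or moves to one of $|G|$ neighbors. Label these $K=1+|G|$ destinations $j=0,\dots,|G|$. Let $\mathcal F(t-1)$ consist of $N$ and all locations and observations before stage $t$. Given $\mathcal F(t-1)$, the destination $D_n(t)$ of target $n$ has the law
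\[
q_0=\pi_0,\qquad q_j=\frac{1-\pi_0}{|G|}\quad(j\ge1).
\]
Let $\lambda_{nj}(t)\ge0$ be the effort spent on destination $j$ of target $n$. We adopt the sparse-scene idealization of \cite[eq.~(31)]{NWH}, in which different targets never share a possible destination. The budget constraint is then
\begin{equation}\label{eq:budget}
\sum_{n,j}\lambda_{nj}(t)\le\Lambda(t),
\end{equation}
and target $n$ receives the effort $\ell_n(t)=\lambda_{n,D_n(t)}(t)$.

The \emph{precision} of a target is $\sigma^2$ divided by the posterior variance of its amplitude given its track. Denote it by $c_n(t)$ before the measurement at stage $t$ and by $u_n(t)$ after. Put $c_0=\sigma^2/\sigma_0^2$ and $\delta=\Delta^2/\sigma^2$. A measurement adds its effort to the precision, and drift adds $\delta$ to the reciprocal of the precision. Thus $c_n(1)=c_0$ and
\begin{equation}\label{eq:kalman}
u_n(t)=c_n(t)+\ell_n(t),\qquad c_n(t+1)=f(u_n(t)),\qquad f(u)=\frac{u}{1+\delta u},
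\end{equation}
which is \cite[eq.~(26)]{NWH}. The function $f$ is increasing and concave on $[0,\infty)$.

\section{Search policies and their costs}
\label{sec:policies}

\subsection{Objective}

The expected stage cost, total cost and gain of a policy $\vlam$ are
\[
m_t(\vlam)=\E\sum_{n=1}^N\frac1{u_n(t)},\qquad
J_T(\vlam)=\sum_{t=1}^T\gamma(t)m_t(\vlam),\qquad
\Gamma_T(\vlam)=\frac{J_T(\vlam^u)}{J_T(\vlam)},
\]
where $\vlam^u$ is the uniform policy. The weights $\gamma(t)\ge0$ are not all zero and may depend on $T$. The event $N=0$ contributes zero to every cost. Observe that $1/\Gamma_T$ is an average of per-stage ratios:
\begin{equation}\label{eq:average}
\frac1{\Gamma_T(\vlam)}=\sum_{t=1}^T w_T(t)R_t(\vlam),\qquad
R_t(\vlam)=\frac{m_t(\vlam)}{m_t(\vlam^u)},\qquad
w_T(t)=\frac{\gamma(t)m_t(\vlam^u)}{J_T(\vlam^u)}.
\end{equation}
The long-horizon results use two assumptions from \cite{NWH}.

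\begin{assumption}\label{as:budget}
Every stage has the same budget $\Lambda$.
\end{assumption}

\begin{assumption}\label{as:weights}
Late stages dominate the cost: for each fixed $t$, $w_T(t)\to0$ as $T\to\infty$.
\end{assumption}

The second makes precise the informal \cite[Assumption~3]{NWH}. With a constant budget it holds for all weights that are nondecreasing in $t$, because $\sum_t m_t(\vlam^u)=\infty$. By \eqref{eq:average} it implies
\begin{equation}\label{eq:limits}
\liminf_{t\to\infty}R_t\le\liminf_{T\to\infty}\frac1{\Gamma_T}
\le\limsup_{T\to\infty}\frac1{\Gamma_T}\le\limsup_{t\to\infty}R_t .
\end{equation}

\subsection{Uniform and omniscient policies}

Let $U_t(b)$ be the value of $u_n(t)$ for a target that receives the same share $b>0$ of every budget. The uniform policy $\vlam^u$ has $b=1/Q$, and the omniscient policy $\vlam^o$ has $b=1/N$.

If $\delta=0$, then $U_t(b)=c_0+b\Lb(t)$. With $r_0(t)=c_0Q/\Lb(t)$ and $\phi_0(x;r)=x^2/(1+rx)$, this gives
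\begin{equation}\label{eq:cost0}
m_t(\vlam^u)=\frac{p_0Q^2}{\Lb(t)}\,\phi_0(1;r_0(t)),\qquad
m_t(\vlam^o)=\frac{Q^2}{\Lb(t)}\,\E\,\phi_0(x;r_0(t)).
\end{equation}

If $\delta>0$ and Assumption~\ref{as:budget} holds, then $u\mapsto f(u)+b\Lambda$ maps $[b\Lambda,\infty)$ into itself with slope at most $(1+\delta b\Lambda)^{-2}<1$. Hence $U_t(b)$ converges to the fixed point, whose reciprocal $v$ solves $v^2+\delta v=\delta/(b\Lambda)$. That is,
\begin{equation}\label{eq:steady}
v(b):=\lim_{t\to\infty}\frac1{U_t(b)}=\sqrt{\frac{\delta}{b\Lambda}+\frac{\delta^2}{4}}-\frac\delta2 .
\end{equation}
With $r_+=Q/(\delta\Lambda)$ and $\phi_+(x;r)=x(\sqrt{1+4rx}-1)/(2r)$, this gives
\begin{equation}\label{eq:cost+}
m_t(\vlam^u)\to\frac{p_0Q^2}{\Lambda}\,\phi_+(1;r_+),\qquad
m_t(\vlam^o)\to\frac{Q^2}{\Lambda}\,\E\,\phi_+(x;r_+).
\end{equation}

\subsection{Causal and semi-omniscient policies}

A policy is \emph{causal} if it satisfies \eqref{eq:budget} and its allocation at stage $t$ is a function of $\mathcal F(t-1)$. Averaging over the destinations then gives $m_t(\vlam)=\E M_t$, where
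\begin{equation}\label{eq:M}
M_t=\sum_{n,j}\frac{q_j}{c_n(t)+\lambda_{nj}(t)} .
\end{equation}
The semi-omniscient policy $\vlam^s$ is the causal policy that minimizes $M_t$ at each stage.

\section{Performance bounds}
\label{sec:bounds}

Let $\pi_*=\max_j q_j$. Propositions~2 and~5 of \cite{NWH} assume that $\pi_0\ge(1-\pi_0)/|G|$, in which case $\pi_*=\pi_0$. The following comparison is the main step.

\begin{lemma}\label{lem:compare}
At every stage, a causal policy costs at least as much as the omniscient policy with budgets $\pi_*\Lambda(t)$:
\[
m_t(\vlam)\ge\E\left[\frac{N}{U_t(\pi_*/N)}\right].
\]
\end{lemma}

\begin{IEEEproof}
Fix $N\ge1$. Write $\av{z}=\E[N^{-1}\sum_n z_n\mid N]$ for the expectation of a quantity at a uniformly chosen target. The allocation is fixed before the targets move, so \eqref{eq:budget} gives
\[
\av{\ell(t)}=\frac1N\,\E\Big[\sum_{n,j}q_j\lambda_{nj}(t)\,\Big|\,N\Big]\le\frac{\pi_*\Lambda(t)}{N}.
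\]
By \eqref{eq:kalman} and Jensen's inequality for the concave function $f$,
\[
\av{u(1)}\le c_0+\frac{\pi_*\Lambda(1)}N,\qquad
\av{u(t)}\le f\big(\av{u(t-1)}\big)+\frac{\pi_*\Lambda(t)}{N}\quad(t\ge2).
\]
The sequence $U_t(\pi_*/N)$ satisfies these relations with equality. Since $f$ is increasing, induction gives $\av{u(t)}\le U_t(\pi_*/N)$. Convexity of $1/u$ now yields $\av{1/u(t)}\ge1/U_t(\pi_*/N)$. Multiply by $N$ and take expectations.
\end{IEEEproof}

\begin{remark}
We have given the policy the locations at a stage $0$, so that all stages have the same form. Nothing depends on this convention. Any first stage has $\av{u(1)}\le c_0+\Lambda(1)$, so the lemma always holds with $c_0+\Lambda(1)$ in place of $c_0$. Among the results below, this affects only the lower-order terms of Proposition~\ref{p2}.
\end{remark}

To average over $N$ we use the two expressions that appear in the bounds of \cite{NWH}:
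\begin{align*}
B_0(r)&=\frac{p_0}{1+p_0r}+\frac{1-p_0}{Q}\frac1{(1+p_0r)^3}
-\frac{(1-p_0)(1-2p_0)}{Q^2}\frac{r}{(1+p_0r)^4},\\
B_+(r)&=\frac{\sqrt{1+4p_0r}-1}{2r}+\frac{1-p_0}{Q}\frac{1+3p_0r}{(1+4p_0r)^{3/2}}
-\frac{(1-p_0)(1-2p_0)}{Q^2}\frac{r(1+2p_0r)}{(1+4p_0r)^{5/2}}.
\end{align*}
As $r\to0$, both equal $\pb+O(r)$, while $\phi_+(1;r)=1-O(r)$.

\begin{lemma}\label{lem:binomial}
Let $(\phi,B)$ be $(\phi_0,B_0)$ or $(\phi_+,B_+)$. For every $r>0$,
\[
\E\,\phi(x;r)\ge p_0B(r)\qquad\text{and}\qquad
\pb\le\frac{\E\,\phi(x;r)}{p_0\,\phi(1;r)}\le\pb\,(1+r).
\]
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:binomial}.
\end{IEEEproof}

Bounds that contain $B_0$ or $B_+$ are stated below for $1/\Gamma_T$. The forms printed in \cite{NWH} are their reciprocals, which presuppose a positive right-hand side. Positivity holds, for example, when $p_0Q\ge1$, since the middle term of each $B$ then dominates the last.

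\subsection{Omniscient policy, $\Delta^2=0$}

\begin{prop}\label{p1}
If $\Delta^2=0$, then
\[
\frac1{\Gamma_T(\vlam^o)}\ge
\left(\sum_{t=1}^T\frac{\gamma(t)}{\Lb(t)}B_0(r_0(t))\right)\Bigg/
\left(\sum_{t=1}^T\frac{\gamma(t)}{\Lb(t)}\frac1{1+r_0(t)}\right).
\]
Moreover, $(1-\bar r)/\pb\le\Gamma_T(\vlam^o)\le1/\pb$, where $\bar r=\sum_t w_T(t)r_0(t)$. The quantity $\bar r$ tends to zero as $\sigma^2\to0$. It also does so as $T\to\infty$ when $r_0(t)\to0$ and Assumption~\ref{as:weights} holds.
\end{prop}
\begin{IEEEproof}
Given in Appendix~\ref{app:omni}.
\end{IEEEproof}

Thus exact knowledge of the locations is worth a factor of about $1/p_0$.

\subsection{Semi-omniscient policy, $\Delta^2=0$}

\begin{prop}\label{p2}
Let $\Delta^2=0$ and let Assumption~\ref{as:budget} hold. Every causal policy satisfies
\[
m_t(\vlam)\ge\frac{p_0Q(p_0Q+1-p_0)}{\pi_*\Lambda t+c_0Q}
=\frac{p_0Q(p_0Q+1-p_0)}{\pi_*\Lambda t}+O\!\left(\frac1{t^2}\right).
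\]
Hence $\Gamma_T(\vlam)\le\pi_*/\pb+O(1/T)$ when only the last stage has positive weight, and $\limsup_T\Gamma_T(\vlam)\le\pi_*/\pb$ under Assumption~\ref{as:weights}.
\end{prop}
\begin{IEEEproof}
Given in Appendix~\ref{app:p2}.
\end{IEEEproof}

Taking $\vlam=\vlam^s$ gives \cite[Prop.~2]{NWH} and the gain bound that follows it, without the equal-precision approximation.

\subsection{Omniscient policy, $\Delta^2>0$}

\begin{prop}\label{p3}
Let $\Delta^2>0$ and let Assumptions~\ref{as:budget} and~\ref{as:weights} hold. Then $\Gamma_T(\vlam^o)$ converges to a limit in $[(1-r_+)/\pb,\,1/\pb]$, and
\[
\lim_{T\to\infty}\frac1{\Gamma_T(\vlam^o)}\ge\frac{B_+(r_+)}{\phi_+(1;r_+)}=\pb\,\big(1+O(r_+)\big).
\]
\end{prop}
\begin{IEEEproof}
Given in Appendix~\ref{app:omni}.
\end{IEEEproof}

Small $r_+$ corresponds to a high signal-to-noise ratio (SNR). In that limit, drift does not change the omniscient gain.

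\subsection{Semi-omniscient policy, $\Delta^2>0$}

At high SNR, the loss from learning the locations late is governed by
\[
A=\sum_j\sqrt{q_j}=\sqrt{\pi_0}+\sqrt{|G|(1-\pi_0)} .
\]

\begin{prop}\label{p4}
Let $\Delta^2>0$ and let Assumptions~\ref{as:budget} and~\ref{as:weights} hold. Every causal policy satisfies
\[
\liminf_{T\to\infty}\frac1{\Gamma_T(\vlam)}\ge\frac{A^2B_0(Kr_+)}{\phi_+(1;r_+)}=A^2\pb\,\big(1+O(r_+)\big).
\]
The semi-omniscient policy attains this bound in the limit $r_+\to0$:
\[
\limsup_{T\to\infty}\frac1{\Gamma_T(\vlam^s)}\le\frac{A^2\pb}{\phi_+(1;r_+)}=A^2\pb\,\big(1+O(r_+)\big).
\]
\end{prop}
\begin{IEEEproof}
Given in Appendix~\ref{app:p4}.
\end{IEEEproof}

The condition $r_+\sqrt{|G|\pi_0/(1-\pi_0)}\le1$ of \cite[Prop.~4]{NWH} is therefore unnecessary. The last bound addresses slow drift.

\begin{prop}\label{p5}
Let $\Delta^2>0$, let Assumptions~\ref{as:budget} and~\ref{as:weights} hold, and suppose that $\varepsilon=\sqrt{\Delta^2\Lambda/\sigma^2}<2$. Every causal policy satisfies
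\[
\limsup_{T\to\infty}\Gamma_T(\vlam)\le\sqrt{\frac{\pi_*}{p_0}}\,\frac1{1-\varepsilon/2}
=\sqrt{\frac{\pi_*}{p_0}}\,\big(1+O(\varepsilon)\big).
\]
\end{prop}
\begin{IEEEproof}
Given in Appendix~\ref{app:p5}.
\end{IEEEproof}

This is \cite[Prop.~5]{NWH} with an explicit error term. It requires neither the equal-precision approximation, nor the side condition there linking $\pi_0$ to $\varepsilon$, nor the existence of a steady state for the policy.

Lemma~\ref{lem:compare} also covers the range between these two regimes. Replacing $\Lambda$ by $\pi_*\Lambda$ in the omniscient cost \eqref{eq:cost+}, and applying Lemma~\ref{lem:binomial} and \eqref{eq:limits}, gives at every SNR
\begin{equation}\label{eq:all}
\liminf_{T\to\infty}\frac1{\Gamma_T(\vlam)}\ge\frac{B_+(r_+/\pi_*)}{\pi_*\,\phi_+(1;r_+)} .
\end{equation}
For example, the 10~dB simulation in \cite{NWH} has $Q=1000$, $p_0=0.01$, $\pi_0=1/3$, $|G|=2$ and $r_+=40$. The side conditions of \cite[Props.~4 and~5]{NWH} both fail there. The omniscient bound on the gain is about $17.9$, whereas \eqref{eq:all} gives about $7.9$.

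\section{Discussion and future work}
\label{sec:disc}

The factors $\pi_0$ and $\sqrt{\pi_0}$ found in \cite{NWH} have a common cause. On average, at most a fraction $\pi_*$ of the effort reaches a target. The error scales as the inverse of the effort for constant amplitudes, and as its inverse square root under slow drift.

Lemma~\ref{lem:compare} uses the motion model only through its largest transition probability, so it applies equally to other transition laws. Like the original bounds, it relies on separated targets whose number is fixed. Extending it to crossing tracks, births and deaths is a natural next step.

\appendices

\section{Proof of Lemma~\ref{lem:binomial}}
\label{app:binomial}

The first inequality is obtained by Taylor expansion, as in \cite{NWH}. With $y=1+4rx$, differentiation in $x$ gives
\begin{align*}
\tfrac12\phi_0''&=\frac1{(1+rx)^3}, &
\tfrac16\phi_0'''&=-\frac r{(1+rx)^4},\\
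\tfrac12\phi_+''&=\tfrac34y^{-1/2}+\tfrac14y^{-3/2}=\frac{1+3rx}{y^{3/2}}, &
\tfrac16\phi_+'''&=-\frac{r(1+2rx)}{y^{5/2}}.
\end{align*}
Both second derivatives are convex on $x\ge0$, so each $\phi$ lies above its cubic Taylor polynomial at $p_0$. The variable $x$ has mean $p_0$, variance $p_0(1-p_0)/Q$ and third central moment $p_0(1-p_0)(1-2p_0)/Q^2$. The expectation of the polynomial is therefore $p_0B(r)$.

Next, $\phi(x;r)/x^2$ equals $1/(1+rx)$ or $2/(1+\sqrt{1+4rx})$. On $[0,1]$ it decreases from $1$ to $\phi(1;r)\ge1/(1+r)$. Hence
\[
x^2\le\frac{\phi(x;r)}{\phi(1;r)}\le(1+r)x^2 ,
\]
and the second claim follows from $\E[x^2]=p_0\pb$.

\section{Proof of Propositions~\ref{p1} and~\ref{p3}}
\label{app:omni}

Let $\delta=0$. By \eqref{eq:cost0} and Lemma~\ref{lem:binomial},
\[
m_t(\vlam^o)\ge\frac{p_0Q^2}{\Lb(t)}B_0(r_0(t)),\qquad
\pb\le R_t(\vlam^o)\le\pb\,(1+r_0(t)).
\]
Summing the first inequality with weights $\gamma(t)$ and dividing by $J_T(\vlam^u)$ gives the displayed bound of Proposition~\ref{p1}. Inserting the second into \eqref{eq:average} gives $\pb\le1/\Gamma_T\le\pb(1+\bar r)$. The limits of $\bar r$ follow from $\bar r\le r_0(1)$ and from Assumption~\ref{as:weights}, respectively.

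Let $\delta>0$. By \eqref{eq:cost+} and \eqref{eq:limits}, $1/\Gamma_T(\vlam^o)$ converges to $\E\,\phi_+(x;r_+)/(p_0\phi_+(1;r_+))$. The two parts of Lemma~\ref{lem:binomial} give the two claims of Proposition~\ref{p3}.

\section{Proof of Proposition~\ref{p2}}
\label{app:p2}

By Lemma~\ref{lem:compare} and $N\le Q$,
\[
m_t(\vlam)\ge\E\left[\frac{N^2}{\pi_*\Lambda t+c_0N}\right]\ge\frac{\E[N^2]}{\pi_*\Lambda t+c_0Q},
\]
where $\E[N^2]=p_0\pb Q^2=p_0Q(p_0Q+1-p_0)$. Since $m_t(\vlam^u)\le p_0Q^2/(\Lambda t)$, we get $R_t(\vlam)\ge\pb/(\pi_*+r_0(t))$. The gain bounds follow from \eqref{eq:average} and \eqref{eq:limits}.

\section{Proof of Proposition~\ref{p4}}
\label{app:p4}

For $t\ge2$, \eqref{eq:kalman} gives $c_n(t)<1/\delta$. By \eqref{eq:M}, the Cauchy--Schwarz inequality and \eqref{eq:budget},
\[
(NA)^2=\Big(\sum_{n,j}\sqrt{q_j}\Big)^2
\le M_t\sum_{n,j}\big(c_n(t)+\lambda_{nj}(t)\big)
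\le M_t\Big(\frac{KN}{\delta}+\Lambda\Big).
\]
Thus $M_t\ge(A^2Q^2/\Lambda)\,\phi_0(x;Kr_+)$, and Lemma~\ref{lem:binomial} gives $m_t(\vlam)\ge(p_0Q^2/\Lambda)A^2B_0(Kr_+)$.

In the other direction, the allocation $\lambda_{nj}=\Lambda\sqrt{q_j}/(NA)$ is feasible and has $M_t\le N^2A^2/\Lambda$, whatever the current precisions. The semi-omniscient policy minimizes $M_t$, so $m_t(\vlam^s)\le(p_0Q^2/\Lambda)A^2\pb$. Divide both estimates by the uniform cost in \eqref{eq:cost+} and apply \eqref{eq:limits}.

\section{Proof of Proposition~\ref{p5}}
\label{app:p5}

Since $\varepsilon=\sqrt{\delta\Lambda}$, formula \eqref{eq:steady} shows that for $0<b\le1$,
\[
\Big(1-\frac\varepsilon2\Big)\sqrt{\frac{\delta}{b\Lambda}}
\le\sqrt{\frac{\delta}{b\Lambda}}-\frac\delta2
\le v(b)\le\sqrt{\frac{\delta}{b\Lambda}} .
\]
Use the lower estimate with $b=\pi_*/N$ in Lemma~\ref{lem:compare}, together with $\E[N^{3/2}]\ge(p_0Q)^{3/2}$. Use the upper estimate with $b=1/Q$ for the uniform policy. As $N$ takes finitely many values, limits and expectations commute, and
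\[
\liminf_{t\to\infty}m_t(\vlam)\ge\Big(1-\frac\varepsilon2\Big)\sqrt{\frac{\delta}{\pi_*\Lambda}}\,(p_0Q)^{3/2},
\qquad
\lim_{t\to\infty}m_t(\vlam^u)\le p_0Q\sqrt{\frac{\delta Q}{\Lambda}} .
\]
Hence $\liminf_t R_t(\vlam)\ge(1-\varepsilon/2)\sqrt{p_0/\pi_*}$, and \eqref{eq:limits} completes the proof.

\begin{thebibliography}{9}

\bibitem{BRH}
E.~Bashan, R.~Raich, and A.~O. Hero, III, ``Optimal two-stage search for sparse targets using convex criteria,'' \emph{IEEE Trans. Signal Process.}, vol.~56, pp.~5389--5402, 2008.

\bibitem{WH1}
D.~Wei and A.~O. Hero, III, ``Multistage adaptive estimation of sparse signals,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~7, no.~5, pp.~783--796, 2013.

\bibitem{WH2}
D.~Wei and A.~O. Hero, III, ``Performance guarantees for adaptive estimation of sparse signals,'' arXiv:1311.6360, 2013.

\bibitem{multi}
G.~E. Newstadt, B.~Mu, D.~Wei, J.~P. How, and A.~O. Hero, III, ``Resource-constrained adaptive search for sparse multi-class targets with varying importance,'' arXiv:1409.7808, 2014.

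\bibitem{NWH}
G.~Newstadt, D.~Wei, and A.~O. Hero, III, ``Resource-constrained adaptive search and tracking for sparse dynamic targets,'' arXiv:1404.2201, 2014.

\bibitem{LFD}
J.~Le~Ny, E.~Feron, and M.~A. Dahleh, ``Scheduling continuous-time Kalman filters,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~6, pp.~1381--1394, 2011; see also arXiv:0810.5148, Sec.~4.1.

\bibitem{CB}
C.~I. Calle and S.~D. Bopardikar, ``Probabilistic performance bounds for randomized sensor selection in Kalman filtering,'' arXiv:2103.11182, 2021.

\bibitem{CH}
H.~Choe and S.~Han, ``Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics,'' arXiv:2604.21302, 2026.

\bibitem{NWB}
R.~Niu, P.~Willett, and Y.~Bar-Shalom, ``Matrix CRLB scaling due to measurements of uncertain origin,'' \emph{IEEE Trans. Signal Process.}, vol.~49, no.~7, 2001.

\end{thebibliography}

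\end{document}
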